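\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Balanced Fastest-$k$ SGD: Optimal Error Floor and Runtime for Adaptive Distributed Learning}
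\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a master that runs stochastic gradient descent (SGD) with a fixed step size $\eta$ on data split among $n$ workers, and that avoids stragglers by averaging only the $k$ fastest responses. Kas Hanna et al.\ derived the times at which $k$ should be increased so as to optimize an upper bound on the error. We show that their schedule, and every other policy that fixes $k$ before an iteration starts, is beaten for small $\eta$ by a policy that looks at \emph{which} workers answered first. Our policy uses the same update rule and needs no parameter of the loss or of the delays. While waiting for at most two workers, it lowers the error floor from order $\eta$ to order $\eta^2$. We also prove a converse for all policies. For smooth convex partial losses with a strongly convex average, and an average of $\bar k\in[2,n/2]$ downloads per iteration, the optimal worst-case floor is $\Theta(\frac{\eta\sigma^2}{\bar ks}\min\{1,\eta Ln\})$. Here $L$ is the smoothness constant and $\sigma^2/s$ is the variance of a partial gradient. Finally, we find the optimal time to reach error $\eta^p$, $1<p<2$, up to a factor $1+o(1)$ as $\eta\to0$. For exponential response times it is smaller by a factor $\Omega(n\log n)$ than the time of any policy that fixes $k$ in advance.
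\end{abstract}

\section{Introduction}
We study a system with one master and $n\ge2$ workers. The master splits its data into disjoint parts $S_1,\dots,S_n$ of $s$ points each and gives $S_i$ to worker $i$. Let $F_i(\bw)$ be the average loss of the model $\bw\in\R^d$ on $S_i$. The goal is to compute
\begin{equation}
\bw^\star=\arg\min_{\bw\in\R^d}F(\bw),\qquad F\triangleq\frac1n\sum_{i=1}^nF_i .
\end{equation}
At iteration $j$ the master broadcasts $\bw_j$, and worker $i$ returns the partial gradient $\nabla F_i(\bw_j)$ after a random delay. Collecting all $n$ answers means running at the pace of the slowest worker. In \emph{fastest-$k$ SGD} the master stops after $k_j$ answers, discards the unfinished work, and sets
\begin{equation}\label{eq:update}
\bw_{j+1}=\bw_j-\frac{\eta}{k_j}\sum_{i\in R_j}\nabla F_i(\bw_j),
\end{equation}
where $R_j$ consists of the $k_j$ fastest workers and the step size $\eta$ is fixed.

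The question is how to choose $k_j$. A small constant $k$ gives short iterations, but the error stalls at a floor of order $\eta/k$. The main theorem of Kas Hanna, Bitar, Parag, Dasari and El Rouayheb~\cite{KH} gives the times at which to pass from $k$ to $k+1$ so that a standard upper bound on the error falls as fast as possible. Its authors point out two limitations: the theorem concerns a bound rather than the error, and the switching times depend on quantities that the master does not know.

This paper starts from the observation that the noise in~\eqref{eq:update} arises only because some workers are heard more often than others. The master cannot choose who answers first. It can, however, dilute the answer of an over-represented worker by waiting for one more. We show that doing so occasionally makes the noise of different iterations cancel, and that no rule for choosing $k_j$ does substantially better.

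\subsection{Related work}
\subsubsection{Distributed SGD}
Fastest-$k$ SGD with constant $k$ is studied in~\cite{Chen,Dutta}. Besides~\cite{KH}, rules for varying $k$ are given by Dutta, Wang and Joshi~\cite{Ada}, by Xu, Neglia and Sebastianelli~\cite{DBW}, and by Egger, Kas Hanna and Bitar~\cite{Egger}, who also vary the load of each worker. All of these rules select $k_j$ before iteration $j$ begins. A footnote in~\cite{DBW} mentions that the choice could be refined as gradients arrive. Optimal time complexities for parallel nonconvex optimization are obtained in~\cite{TR}. Begunov and Tyurin~\cite{BT} show that a tuned constant $k$ nearly attains them in many regimes when all workers sample the same distribution. In that model the identity of a worker says nothing about its noise, so the effect studied here is absent.

The error floor can also be removed by changing the system or the update. Gradient coding~\cite{GC} replicates the data, and variance reduction~\cite{SAGA} stores old gradients. We do not claim to improve on those methods. Our subject is the problem posed in~\cite{KH}, in which~\eqref{eq:update} is fixed and only $k_j$ is chosen.

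\subsubsection{Single-node SGD}
Random reshuffling has a floor of order $\eta^2$~\cite{Ying}. More generally, SGD benefits from any order of the examples that keeps the partial sums of the noise small~\cite{LMD,GraB}. The same principle underlies regularized client participation~\cite{WJ,Mal} and self-repellent sampling~\cite{HDE}. These works assume a balanced order or control which example comes next, whereas our master faces a fresh uniformly random order at every iteration. We borrow from Mishchenko, Khaled and Richt\'arik~\cite{MKR} the idea of comparing the iterate with a moving point near $\bw^\star$.

\subsubsection{Balanced allocations}
For $k=1$ our rule is a relative of two-thinning~\cite{FG} and of the quantile process of Los and Sauerwald~\cite{LS}, except that the first sample cannot be rejected. We analyze it with the hyperbolic cosine potential of Peres, Talwar and Wieder~\cite{PTW}; see also~\cite{LS2}.

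\subsection{Our contributions}
We introduce a \emph{balancing policy} that waits for either $k$ or $2k$ workers, and we prove three results.
\begin{itemize}
\item Theorem~\ref{thm:upper} bounds its true error at any wall-clock time. The contraction per iteration is that of~\cite{KH}, and the floor is multiplied by $O(\eta Ln)$.
\item Theorem~\ref{thm:floor} determines, up to absolute constants, the best worst-case floor of any policy with a given download cost of at most $n/2$ per iteration.
\item Theorem~\ref{thm:time} gives the optimal time to reach error $\eta^p$, with its leading constant, and separates it from the time of the schedule in~\cite{KH}.
\end{itemize}
We assume that each $F_i$ is smooth, and in Theorems~\ref{thm:upper} and~\ref{thm:floor} also convex, while~\cite{KH} makes such assumptions on $F$ only. Both properties hold for least squares and logistic regression. In exchange, we need a variance bound only at $\bw^\star$.

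\section{Preliminaries}
As in~\cite{KH}, the response times $X_1,\dots,X_n$ are \emph{iid} and are drawn afresh at each iteration. We write $X_{(k)}$ for their $k$th order statistic and $\mu_k=\E X_{(k)}$, and assume $0<\mu_1\le\mu_n<\infty$. Ties are broken uniformly at random. The order of arrival is then a uniform permutation, independent of the order statistics. Iteration $j$ lasts $T_j=X_{(k_j)}$, and $J(t)$ is the number of iterations finished by time $t$.

A \emph{policy} is any rule, possibly randomized, that chooses $k_j\in\{1,\dots,n\}$ without seeing later iterations. In our lower bounds it may know the functions $F_i$ and all response times of iteration $j$. A policy is \emph{committed} if it chooses $k_j$ before iteration $j$ begins. With $F^\star=F(\bw^\star)$, the \emph{error floor} and the \emph{download rate} of a policy are, respectively,
\[
\limsup_{J\to\infty}\frac1J\sum_{j<J}\E[F(\bw_j)-F^\star]\qquad\text{and}\qquad\limsup_{J\to\infty}\frac1J\sum_{j<J}\E k_j .
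\]
Our conditions (C1)--(C4) are listed in the Appendix, and Table~\ref{tab} collects the notation. We quote the following bound for comparison only.

\begin{proposition}[Constant $k$~\cite{Dutta,BCN}]\label{prop:old}
Let $F$ be $L$-smooth and $c$-strongly convex. Suppose that the variance of a random partial gradient is at most $(\sigma^2+M_G\norm{\nabla F(\bw)}^2)/s$ for all $\bw$, and that $\eta\le1/[2L(1+M_G/(ks))]$. If $k_j=k$ for all $j$, then
\begin{equation}\label{eq:old}
\E[F(\bw_j)-F^\star]\le\frac{\eta L\sigma^2}{2cks}+(1-\eta c)^j\Big(F(\bw_0)-F^\star-\frac{\eta L\sigma^2}{2cks}\Big).
\end{equation}
\end{proposition}

Theorem~1 of~\cite{KH} replaces $j$ by $t/\mu_k$ in~\eqref{eq:old} and moves to $k+1$ as soon as this makes the bound fall faster. That schedule is committed, and so is the heuristic algorithm of~\cite{KH}.

\begin{table}[h]
\centering
\begin{tabular}{c|l||c|l}
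Symbol & Meaning & Symbol & Meaning\\\hline
$n$ & number of workers & $k_j$ & answers used at iteration $j$\\
$s$ & data points per worker & $\bar k$ & budget on the download rate\\
$\eta$ & step size & $\mu_k$ & mean time to collect $k$ answers\\
$c$, $L$ & strong convexity, smoothness & $\bD_j$ & imbalance before iteration $j$\\
$\sigma^2/s$ & variance of a partial gradient & $\theta$ & strength of the balancing
\end{tabular}
\caption{Notation. The letter $C$ denotes positive absolute constants that may change from line to line.}
\label{tab}
\end{table}

\section{Theoretical Analysis}
This section states the results, and Section~\ref{sec:proofs} proves them. Within an iteration, let $\ba^{(\ell)}\in\R^n$ have entries $1/\ell$ at the $\ell$ fastest workers and $0$ elsewhere, and let $\bb^{(\ell)}=\ba^{(\ell)}-\one/n$. Write $\ba_j$ and $\bb_j$ for these vectors at iteration $j$ with $\ell=k_j$. The \emph{imbalance}
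\[
\bD_j=\bb_0+\dots+\bb_{j-1}
\]
records how much weight each worker has received beyond its share. Its entries sum to zero.

The \emph{balancing policy} has two parameters, an integer $1\le k\le n/2$ and a number $0<\theta\le1$. Before iteration $j$, it marks the $\lfloor n/2\rfloor$ workers of largest imbalance with $+1$ and the $\lfloor n/2\rfloor$ workers of smallest imbalance with $-1$, breaking ties uniformly at random. If $n$ is odd, the remaining worker is marked $0$. Let $Z$ be the sum of the marks of the $k$ fastest workers. The policy sets
\begin{equation}\label{eq:policy}
k_j=2k\ \text{ with probability }\ \frac\theta2(1+\sgn Z),\qquad k_j=k\ \text{ otherwise},
\end{equation}
where $\sgn0=0$. With a constant $k<n$, the quantity $\E\norm{\bD_j}^2$ grows linearly in $j$. Under~\eqref{eq:policy} it stays bounded.

\begin{lemma}[Cost and imbalance of the balancing policy]\label{lem:balance}
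Let $\theta\le1/4$. The pairs $(k_j,T_j)$ are iid, with
\[
\E k_j=\Big(1+\frac\theta2\Big)k,\qquad\bar\mu\triangleq\E T_j=\mu_k+\frac\theta2(\mu_{2k}-\mu_k).
\]
If $N$ is a fixed integer, or $N=J(t)$ for a fixed $t$, then $\E\norm{\bD_N}^2\le12800\,n/(\theta^2k)$.
\end{lemma}

\begin{theorem}[Error vs.\ wall-clock time of the balancing policy]\label{thm:upper}
Assume (C1)--(C4), $\eta\le1/(2L)$ and $\theta\le1/4$, and put
\[
\Xi=25600\,\frac{\eta^2n\sigma^2}{\theta^2ks}.
\]
For every $t\ge0$ and every integer $j\ge0$,
\begin{equation}\label{eq:new}
\E\big[(F(\bw_{J(t)})-F^\star)\,1_{\{J(t)\ge j\}}\big]\le\frac{3L^2}{c}\,\Xi+(1-\eta c)^jL\norm{\bw_0-\bw^\star}^2 .
\end{equation}
The same bound holds for $\E[F(\bw_j)-F^\star]$. The error floor is at most $3L\Xi$.
\end{theorem}

For $0<\epsilon<1$ and $j=\lfloor(1-\epsilon)t/\bar\mu\rfloor$, Chebyshev's inequality shows that $J(t)\ge j$ with probability at least $1-\operatorname{Var}(T_0)/(\epsilon^2\bar\mu t)$. The constant term of~\eqref{eq:new} is that of~\eqref{eq:old} multiplied by $O(\eta Ln/\theta^2)$. In particular, take $k=1$ and let $\eta Ln^2/\theta^2$ be small. The constant term is then below the one in the \emph{last} stage of the schedule of~\cite{KH}, while for small $\theta$ the iterations are almost as short as in its \emph{first} stage. No switching is needed.

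The next theorem shows that the floor in Theorem~\ref{thm:upper} has the right dependence on every parameter.

\begin{theorem}[Optimal error floor of adaptive fastest-$k$ SGD]\label{thm:floor}
Let $0<c\le L$, $\sigma>0$ and $\eta\le1/(2L)$. For a real number $1\le\bar k\le n/2$, define
\[
\Gamma=\frac{\eta\sigma^2}{\bar ks}\,\min\Big\{1,\ \eta Ln\Big(\frac{\bar k}{\bar k-1}\Big)^2\Big\},
\]
where the minimum is $1$ if $\bar k=1$.
\begin{enumerate}
\item[(i)] There is a policy with download rate at most $\bar k$ whose floor is at most $C\Gamma$ on every problem satisfying (C1)--(C4). It is a balancing policy if the minimum is below $1$, and uses a constant $k$ otherwise.
\item[(ii)] There is a least squares problem in dimension $n$, satisfying (C1)--(C4), on which every policy with download rate at most $\bar k$ has floor at least $\Gamma/C$.
\item[(iii)] On that problem, every committed policy with download rate at most $\bar k$ has floor at least $\eta\sigma^2/(8\bar ks)$.
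\end{enumerate}
\end{theorem}

A committed policy can escape the floor in (iii) by eventually waiting for all workers, as the schedule of~\cite{KH} does. The last theorem measures what this costs. We say that a policy \emph{reaches} error $\varepsilon$ in $J$ iterations, with $J$ deterministic, if $\E[F(\bw_J)-F^\star]\le\varepsilon$. Its time and download cost are then $\E\sum_{j<J}T_j$ and $\E\sum_{j<J}k_j$.

\begin{theorem}[Optimal runtime of adaptive fastest-$k$ SGD]\label{thm:time}
Fix $n$, the law of the response times, $0<c\le L$, $\sigma^2/s>0$ and $1<p<2$. Let $\eta\to0$ and put $\Lambda=\ln(1/\eta)/(2\eta c)$.
\begin{enumerate}
\item[(i)] On every fixed problem satisfying (C1)--(C3), from any fixed $\bw_0$, the balancing policy with $k=1$ and $\theta=1/\ln(1/\eta)$ reaches error $\eta^p$ in time at most $(1+o(1))\,p\mu_1\Lambda$ and with download cost at most $(1+o(1))\,p\Lambda$.
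\item[(ii)] There are a fixed least squares problem satisfying (C1)--(C4) and a fixed $\bw_0$ for which every policy that reaches error $\eta^p$ needs time at least $(1-o(1))\,p\mu_1\Lambda$ and download cost at least $(1-o(1))\,p\Lambda$.
\item[(iii)] On that problem, every committed policy that reaches error $\eta^p$ needs time at least $(1-o(1))(\mu_1+(p-1)\mu_n)\Lambda$ and download cost at least $(1-o(1))(1+(p-1)n)\Lambda$.
\end{enumerate}
\end{theorem}

\begin{example}[Exponential response times]
Here $\mu_n/\mu_1=nH_n$, where $H_n$ is the $n$th harmonic number. On the problem of Theorem~\ref{thm:time}, in the limit $\eta\to0$, every committed policy is slower than the balancing policy by a factor of at least $(1+(p-1)nH_n)/p$. For $n=50$ and $p=3/2$ this factor exceeds $75$, and the ratio of the download costs exceeds $17$.
\end{example}

The constant in $\Xi$ is large, and we have not tried to optimize it. The following case can be computed by hand and shows the effect at a moderate step size.

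\begin{example}[Two workers]
Let $F_{1,2}(w)=\frac c2w^2\pm w$, $\eta c\le1$, $k=1$ and $\theta=1$. The download rate is $3/2$, and $\bD_j$ takes only the values $(0,0)$ and $\pm(\frac12,-\frac12)$. Put $\xi_j=\eta(D_{j,1}-D_{j,2})$ and $r_j=w_j+\xi_j$. Then $|\xi_j|\le\eta$ and $r_{j+1}=(1-\eta c)r_j+\eta c\,\xi_j$. Hence $|w_j|\le(1-\eta c)^j|w_0|+2\eta$, and the floor is at most $2c\eta^2$. A committed policy satisfies $\E w_{j+1}^2=(1-\eta c)^2\E w_j^2+\eta^2\Pr(k_j=1)$, so at the same download rate its floor is at least $\eta/8$. For $c=1$ and $\eta=10^{-3}$, the two bounds are $2\times10^{-6}$ and $1.25\times10^{-4}$.
\end{example}

\section{Balanced Fastest-$k$ SGD Algorithm}
Algorithm~\ref{alg} implements the balancing policy. The workers behave exactly as in ordinary fastest-$k$ SGD, and the master stores $n$ additional scalars. Its decision uses only the identities of the first $k$ responders. It does not use gradients, loss values, $F^\star$, $c$, $L$, $\sigma$, the delay distribution or a deadline. The gain relies on each worker computing the gradient of its whole part of the data, as in~\cite{KH}. Noise from subsampling within a worker would not be cancelled.

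\begin{algorithm}[h]
\small
\SetKwInOut{Input}{input}
\Input{starting point $\bw$, step size $\eta$, parameters $k$ and $\theta$}
$\bD\gets\mathbf 0\in\R^n$\\
\While{time remains}{
Mark the upper half of the entries of $\bD$ with $+1$, the lower half with $-1$, and a middle entry with $0$\\
Broadcast $\bw$, and let $R$ be the first $k$ workers to answer\\
$Z\gets$ sum of the marks in $R$\\
With probability $\theta(1+\sgn Z)/2$, wait for $k$ more workers and add them to $R$\\
$\bw\gets\bw-\frac{\eta}{|R|}\sum_{i\in R}\nabla F_i(\bw)$\\
$D_i\gets D_i+1_{\{i\in R\}}/|R|-1/n$ for all $i$
}
\Return $\bw$
\caption{Balanced Fastest-$k$ SGD}\label{alg}
\end{algorithm}

\section{Proofs}\label{sec:proofs}
The standard facts (F1) and (F2) used below are stated in the Appendix.

\subsection{Proof of Lemma~\ref{lem:balance}}
Let $\cF_j$ be the history before iteration $j$, including the vector $\bv$ of marks for that iteration. Let $B=B_j$ be the indicator of $k_j=2k$. Steps 1 and 3 are conditional on $\cF_j$.

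\emph{Step 1: The law of one iteration.} Exchanging the workers marked $+1$ with those marked $-1$ shows that $Z$ is symmetric. So $\Pr(B=1)=\theta/2$, whatever the history. The order statistics are independent of the order of arrival and of $B$. Hence $(B_j,T_j)$ has a fixed law and is independent of $\cF_j$, which proves the first claim.

The vector $\E[\sgn(Z)\bb^{(k)}]$ is invariant under permutations that preserve the marks, and it changes sign under the exchange above. It is therefore a multiple of $\bv$. Since $\ip{\bv}{\bb^{(k)}}=Z/k$ and $\E\bb^{(k)}=0$, we get
\[
\E[B\bb^{(k)}]=\gamma\bv,\qquad\gamma\triangleq\frac{\theta\,\E|Z|}{2k\norm{\bv}^2}.
\]
The number $\gamma$ depends only on $n$, $k$ and $\theta$. Given $B$ and the $k$ fastest workers, the next $k$ are uniform among the others. So the conditional mean of $\bb^{(2k)}$ is $\chi\bb^{(k)}$, where $\chi=\frac{n-2k}{2(n-k)}\in[0,\frac12]$. Thus
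\begin{equation}\label{eq:first}
\E[(1-B)\bb_j]=-\gamma\bv,\qquad\E[B\bb_j]=\chi\gamma\bv .
\end{equation}
Each entry of $\bb^{(\ell)}$ has second moment at most $1/(n\ell)$. Given the order of arrival, $B=1$ has probability at most $1/4$. Therefore
\begin{equation}\label{eq:second}
\E[(1-B)b_{j,i}^2]\le\frac1{nk},\qquad\E[Bb_{j,i}^2]\le\frac1{8nk}.
\end{equation}
By (F2), $k/2\le\E Z^2\le k$ and $\E Z^4\le3k^2$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge\sqrt k/5$. Hence $\theta/(10n\sqrt k)\le\gamma\le\theta/(2\sqrt k)$. We put $\lambda=\theta\sqrt k/40$, so that
\begin{equation}\label{eq:lambda}
\frac{\lambda}{nk}\le\frac\gamma4,\qquad\frac\lambda k\le\frac1{160},\qquad\gamma\lambda\le\frac1{80}.
\end{equation}

\emph{Step 2: The potential.} Let $x_i=\lambda D_{j,i}$ and $V_j=\sum_i(\cosh x_i-1)$. Note that $\norm{\bD_j}^2\le2V_j/\lambda^2$. We claim that
\begin{equation}\label{eq:sinh}
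\frac56V_j\le\sum_iv_i\sinh x_i\le V_j+n .
\end{equation}
The upper bound follows from $|\sinh|\le\cosh$. For the lower bound, let $z$ be a median of the $x_i$. The middle sum equals $\sum_i|\sinh x_i-\sinh z|$, and by symmetry we may assume $z\ge0$. Put $\kappa=(\cosh z-1)/z$, with $\kappa=0$ if $z=0$. Then $\kappa\le\frac12\sinh z$, because $\tanh(z/2)\le z/2$. Since $\sum_ix_i=0$, it suffices to prove that
\[
\cosh x-1-\kappa x\le\tfrac65|\sinh x-\sinh z|\qquad\text{for all }x\in\R .
\]
For $0\le x\le z$, the left side is nonpositive by convexity. For $x\ge z$, it is at most $\cosh x-\cosh z\le\sinh x-\sinh z$. For $x=-y<0$, we have $\cosh y-1\le\sinh y$, so it is enough to show $\kappa y\le\frac65\sinh z+\frac15\sinh y$. If $y\le z$, then $\kappa y\le\cosh z-1\le\sinh z$. If $y=z+u$ with $u>0$, then $\kappa y\le(1+u/2)\sinh z$, while $\sinh y\ge e^u\sinh z\ge\frac52u\sinh z$. This proves~\eqref{eq:sinh}.

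\emph{Step 3: Drift.} For $|y|\le1/160$, Taylor's theorem gives $\cosh(x+y)\le\cosh x+y\sinh x+0.51y^2\cosh x$. Apply this with $y=\lambda b_{j,i}$, noting that $|b_{j,i}|\le1/k$. By \eqref{eq:first}--\eqref{eq:sinh},
\begin{align*}
\E[(1-B)V_{j+1}]&\le\Pr(B=0)V_j-\tfrac56\gamma\lambda V_j+\tfrac17\gamma\lambda(V_j+n),\\
\E[BV_{j+1}]&\le\Pr(B=1)V_j+\tfrac{11}{21}\gamma\lambda(V_j+n).
\end{align*}
So there are fixed nonnegative functions $\beta,\beta'$ on $\{0,1\}$ such that
\begin{equation}\label{eq:V}
\E[V_{j+1}\mid\cF_j,B_j]\le\beta(B_j)V_j+\beta'(B_j),\qquad\E\beta(B_j)=1-\frac{\gamma\lambda}6,\qquad\E\beta'(B_j)=\frac{2\gamma\lambda n}3 .
\end{equation}

\emph{Step 4: Passing to wall-clock time.} The index $J(t)$ is correlated with the imbalance, so we condition on the $\sigma$-field $\cB$ generated by all pairs $(B_l,T_l)$, $l\ge0$. The index $N$ is $\cB$-measurable. The pairs with $l>j$ are independent of $\cF_{j+1}$, and $T_j$ is independent of the order of arrival given $\cF_j$ and $B_j$. Hence the law of $\ba_j$ given $\cF_j$ and $\cB$ is its law given $\cF_j$ and $B_j$.

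Suppose that nonnegative vectors $Y_j$ satisfy $Y_{j+1}\le Q(B_j)Y_j+q(B_j)$ entrywise, for fixed nonnegative matrices $Q(0),Q(1)$ and vectors $q(0),q(1)$. Unrolling gives
\begin{equation}\label{eq:unroll}
Y_N\le Q(B_{N-1})\cdots Q(B_0)Y_0+H,\qquad H=\sum_{l=0}^{N-1}Q(B_{N-1})\cdots Q(B_{N-l})\,q(B_{N-l-1}).
\end{equation}
For each $N_0$, reversing the order of the first $N_0$ pairs preserves both the law of the sequence and the event $\{N=N_0\}$. Summing over $N_0$ and using independence, we obtain
\begin{equation}\label{eq:reverse}
\E H=\sum_{l\ge0}\E\big[1_{\{N>l\}}Q(B_0)\cdots Q(B_{l-1})q(B_l)\big]\le\sum_{l\ge0}\big(\E Q(B_0)\big)^l\,\E q(B_0).
\end{equation}
By~\eqref{eq:V}, this applies to $Y_j=\E[V_j\mid\cB]$, with $Y_0=0$. It gives $\E V_N\le4n$. Hence $\E\norm{\bD_N}^2\le8n/\lambda^2=12800\,n/(\theta^2k)$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\emph{Step 1: Removing the noise at the optimum.} Translate so that $\bw^\star=0$. Let $\bg_i=\nabla F_i(0)$, so that $\sum_i\bg_i=0$. Define
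\[
f_i(\bw)=F_i(\bw)-F_i(0)-\ip{\bg_i}{\bw},\qquad\Delta_i(\bw)=\ip{\nabla f_i(\bw)}{\bw}-f_i(\bw).
\]
Let $f=F-F^\star$ and $\Delta$ be their uniform averages over $i$. Let $\hat f$ and $\hat\Delta$ be their averages with the weights $\ba_j$. Put
\[
\bxi_j=\eta\sum_iD_{j,i}\,\bg_i,\qquad\br_j=\bw_j+\bxi_j .
\]
Since $\bxi_{j+1}-\bxi_j=\eta\sum_ia_{j,i}\bg_i$, the update~\eqref{eq:update} becomes
\begin{equation}\label{eq:r}
\br_{j+1}=\br_j-\eta\nabla\hat f(\bw_j).
\end{equation}
The policy ignores the gradients and treats the workers symmetrically. So, given $\cB$, the entries of $\bD_j$ are exchangeable. As they sum to zero,
\[
\E[\bD_j\bD_j^{\mathsf T}\mid\cB]=\frac{\E[\norm{\bD_j}^2\mid\cB]}{n-1}\Big(I-\frac{\one\one^{\mathsf T}}n\Big).
\]
By (C3),
\begin{equation}\label{eq:xi}
\E[\norm{\bxi_j}^2\mid\cB]\le\frac{2\eta^2\sigma^2}s\,\E[\norm{\bD_j}^2\mid\cB]\le\frac\Xi{4n}\,\E[V_j\mid\cB],\qquad\text{and so}\quad\E\norm{\bxi_N}^2\le\Xi ,
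\end{equation}
for $N$ as in Lemma~\ref{lem:balance}. Condition (C4) has not been used so far.

\emph{Step 2: One iteration.} By (C4), $f_i\ge0$ and $\Delta_i\ge0$. Fact (F1), applied to $\hat f$, gives
\[
\|\nabla\hat f(\bw_j)\|^2\le2L\hat\Delta(\bw_j),\qquad\ip{\nabla\hat f(\bw_j)}{\br_j}\ge\hat\Delta(\bw_j)+\hat f(\br_j)-\frac L2\norm{\bxi_j}^2 .
\]
Squaring~\eqref{eq:r} and using $\eta\le1/(2L)$, we get
\begin{equation}\label{eq:step}
\norm{\br_{j+1}}^2\le\norm{\br_j}^2-\eta P_j+\eta L\norm{\bxi_j}^2,\qquad P_j\triangleq\hat\Delta(\bw_j)+2\hat f(\br_j)\ge0 .
\end{equation}
Whatever the order of arrival, $B_j=0$ has probability at least $3/4$. Hence $\E[(1-B_j)a_{j,i}\mid\cF_j]\ge3/(4n)$ for every $i$, and
\begin{equation}\label{eq:progress}
\E[(1-B_j)P_j\mid\cF_j]\ge\tfrac34\big(\Delta(\bw_j)+2f(\br_j)\big)\ge c\norm{\br_j}^2-\tfrac34c\norm{\bxi_j}^2 .
\end{equation}
The last step uses $\Delta(\bw)\ge\frac c2\norm\bw^2$ and $f(\br)\ge\frac c2\norm\br^2$, which follow from (C1), together with $\norm{\bw_j}^2\ge\frac23\norm{\br_j}^2-2\norm{\bxi_j}^2$. Since $c\le L$, it follows that
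\begin{equation}\label{eq:alpha}
\E[\norm{\br_{j+1}}^2\mid\cF_j,B_j]\le\alpha(B_j)\norm{\br_j}^2+2\eta L\norm{\bxi_j}^2,
\end{equation}
where $\alpha(0)=1-\eta c/(1-\theta/2)$ and $\alpha(1)=1$. Note that $0\le\alpha\le1$ and $\E\alpha(B_j)=1-\eta c$.

\emph{Step 3: The bound~\eqref{eq:new}.} By \eqref{eq:V}, \eqref{eq:xi} and \eqref{eq:alpha}, we may apply \eqref{eq:unroll} and \eqref{eq:reverse} with
\[
Y_j=\begin{pmatrix}\E[\norm{\br_j}^2\mid\cB]\\\E[V_j\mid\cB]\end{pmatrix},\qquad Q=\begin{pmatrix}\alpha&\eta L\Xi/(2n)\\0&\beta\end{pmatrix},\qquad q=\begin{pmatrix}0\\\beta'\end{pmatrix}.
\]
The series in~\eqref{eq:reverse} sums to $(2L\Xi/c,\,4n)^{\mathsf T}$. The first entry of $Q(B_{N-1})\cdots Q(B_0)Y_0$ is $\norm{\bw_0}^2\prod_{l<N}\alpha(B_l)$. On $\{N\ge j\}$ this is at most $\norm{\bw_0}^2\prod_{l<j}\alpha(B_l)$. Therefore
\[
\E\big[\norm{\br_N}^21_{\{N\ge j\}}\big]\le(1-\eta c)^j\norm{\bw_0}^2+2L\Xi/c .
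\]
Now use $f(\bw_N)\le L\norm{\br_N}^2+L\norm{\bxi_N}^2$ and~\eqref{eq:xi}. The choices $N=J(t)$ and $N=j$ give the first two claims.

\emph{Step 4: The floor.} By \eqref{eq:step} and the first inequality in \eqref{eq:progress},
\[
\E\norm{\br_{j+1}}^2\le\E\norm{\br_j}^2-\tfrac32\eta\,\E f(\br_j)+\eta L\Xi .
\]
Summing over $j$ shows that the long-run average of $\E f(\br_j)$ is at most $\frac23L\Xi$. By (F1),
\[
f(\bw_j)\le f(\br_j)+\frac{\norm{\nabla f(\br_j)}^2}{2L}+L\norm{\bxi_j}^2\le2f(\br_j)+L\norm{\bxi_j}^2 .
\]
So the floor is at most $\frac73L\Xi$.\qed

\subsection{Proof of Theorem~\ref{thm:floor}}
\emph{Part (i).} First let $k_j=k=\lfloor\bar k\rfloor$ be constant. In the notation above, (F1) and (F2) give
\begin{align*}
\E[\norm{\bw_{j+1}}^2\mid\bw_j]&\le\norm{\bw_j}^2-2\eta\big(f(\bw_j)+\Delta(\bw_j)\big)+4\eta^2L\Delta(\bw_j)+\frac{2\eta^2\sigma^2}{ks}\\
&\le\norm{\bw_j}^2-2\eta f(\bw_j)+\frac{2\eta^2\sigma^2}{ks}.
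\end{align*}
So the floor is at most $\eta\sigma^2/(ks)\le2\eta\sigma^2/(\bar ks)$. For the other term of the minimum, apply Theorem~\ref{thm:upper}. If $1<\bar k\le2$, take $k=1$ and $\theta=(\bar k-1)/4$. If $\bar k>2$, take $k=\lfloor\bar k/2\rfloor\ge\bar k/4$ and $\theta=1/4$. In both cases the download rate is at most $\bar k$.

\emph{The hard problem.} For $\nu\in[c,L]$, define on $\R^n$
\begin{equation}\label{eq:hard}
F_i(\bw)=\frac\nu2\norm{\bw+\frac\varsigma\nu\Big(\mathbf e_i-\frac\one n\Big)}^2,\qquad\varsigma^2=\frac{n}{n-1}\cdot\frac{\sigma^2}s ,
\end{equation}
where $\mathbf e_i$ is the $i$th unit vector. Conditions (C1)--(C4) hold, and so does the variance condition of Proposition~\ref{prop:old} with $M_G=0$. Writing $\rho=\eta\nu$, we have
\begin{equation}\label{eq:harddyn}
F(\bw)-F^\star=\frac\nu2\norm\bw^2,\qquad\bw_{j+1}=(1-\rho)\bw_j-\eta\varsigma\,\bb_j .
\end{equation}
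In particular the iterates are uniformly bounded. In this proof we take $\nu=L$ and any $\bw_0$.

\emph{Part (iii).} For a committed policy, $\bb_j$ has mean zero given the past and $k_j$. Also $\norm{\bb_j}^2=1/k_j-1/n$. Hence
\begin{equation}\label{eq:committed}
\E\norm{\bw_{j+1}}^2=(1-\rho)^2\,\E\norm{\bw_j}^2+\eta^2\varsigma^2\,\E\Big[\frac1{k_j}-\frac1n\Big].
\end{equation}
By Jensen's inequality, the long-run average of the last expectation is at least $1/\bar k-1/n\ge1/(2\bar k)$. Averaging~\eqref{eq:committed} over $j$ and using $1-(1-\rho)^2\le2\rho$, we find that the floor is at least $\eta\varsigma^2/(8\bar k)$.

\emph{Part (ii).} A general policy may correlate $\bb_j$ with $\bw_j$ by choosing among all $n$ prefixes of the order of arrival. The next lemma limits what it can gain. The curvature of the potential decays, which makes the gains at the different scales of $k_j$ summable and avoids a logarithmic loss.

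\begin{lemma}\label{lem:converse}
Let $1\le K\le3n/4$ be an integer and $A=K^{-1/2}$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(u)=\sqrt{A/(A+|u|)}$, and let $\Phi(\bx)=\sum_i\phi(x_i)$. Fix $\bx\in\R^n$ and put $\tau^2=\norm\bx^2/n$. Let the order of arrival $\pi$ be uniform, and let $\ell\in\{1,\dots,n\}$ be a random variable that depends on $\pi$ in any way. Then
\[
\E\,\Phi(\bx+\bb^{(\ell)})-\Phi(\bx)\ge\frac{\Pr(\ell\le K)}{28K}-C(\tau^2+\tau A).
\]
\end{lemma}

\begin{proof}
Put $y_i=x_i-1/n$. For $1\le M\le n$, define
\[
\psi_M(u)=M\big(\phi(u+1/M)-\phi(u)\big)=\int_0^1\phi'(u+z/M)\,dz,\qquad\bar\psi_M=\frac1n\sum_i\psi_M(y_i).
\]
By convexity, $\psi_M$ is nonincreasing in $M$. Comparing both $\bx+\bb^{(\ell)}$ and $\bx$ with $(y_1,\dots,y_n)$ gives
\[
\Phi(\bx+\bb^{(\ell)})-\Phi(\bx)=\frac1\ell\sum_{i\le\ell}\psi_\ell(y_{\pi(i)})-\bar\psi_n .
\]
Split $\{1,\dots,n\}$ into blocks by intersecting it with the intervals $(2^{r-1}K,2^rK]$, $r\in\mathbb Z$. Label each nonempty block by its largest element $M$. All elements of that block exceed $M/2$. Each interval $(u,2u]$ contains at most two labels, so the sums over labels below are geometric. Define
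\[
G_M=\bar\psi_M-\bar\psi_n\ge0,\qquad W_M=\max_{l\text{ in block }M}\Big|\frac1l\sum_{i\le l}\psi_M(y_{\pi(i)})-\bar\psi_M\Big| .
\]
If $M(\ell)$ is the label of the block containing $\ell$, then
\begin{equation}\label{eq:blocks}
\Phi(\bx+\bb^{(\ell)})-\Phi(\bx)\ge G_{M(\ell)}-W_{M(\ell)}\ge\frac12G_{M(\ell)}-\sum_M\Big(W_M-\frac12G_M\Big)_+ .
\end{equation}
Let $\bar\tau=\tau+A$ and $h_M=\sqrt{A/(\bar\tau+1/M)}\le1$.

We first bound $G_M$ for $M\le K$. For $0\le z\le1$, every point between $y_i+z/n$ and $y_i+z/M$ has absolute value at most $|x_i|+1/M$. By Jensen's inequality and $M\le3n/4$,
\begin{equation}\label{eq:G}
G_M\ge\frac12\Big(\frac1M-\frac1n\Big)\frac1n\sum_i\sqrt{\frac A{A+|x_i|+1/M}}\ge\frac{h_M}{8M}\ge\frac{h_K}{8K}.
\end{equation}
If $\tau\le A$, then $h_K\ge1/\sqrt3$. If $\tau>A$, then $\tau^2>1/K$. In either case $\frac12G_M\ge\frac1{28K}-\tau^2$. Since $\ell\le K$ implies $M(\ell)\le K$, the first term on the right of~\eqref{eq:blocks} has mean at least $\Pr(\ell\le K)/(28K)-\tau^2$.

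We next bound $W_M$. As $\phi''$ is even and decreasing in $|u|$, for $z\ge0$ we have
\[
\big(\phi'(u+z)-\phi'(u)\big)^2\le\Big(\int_{-z/2}^{z/2}\phi''\Big)^2=\frac{4Az^2}{(\sqrt{A+z/2}+\sqrt A)^2}\le\frac{8Az^2}{A+z}.
\]
Let $\zeta_i=\psi_M(y_i)-\psi_M(-1/n)$. Use the last bound with $z=|x_i|$ in the integral that defines $\psi_M$, and with $z=1/M$ in $\psi_M'(u)=M(\phi'(u+1/M)-\phi'(u))$. This gives
\[
\zeta_i^2\le8A\min\Big\{|x_i|,\ \frac{x_i^2}{A+1/M}\Big\}.
\]
Therefore
\[
\frac1n\sum_i\zeta_i^2\le\frac{8A\tau^2}{\max\{\tau,A+1/M\}}\le16\tau^2h_M^2,\qquad\frac1n\sum_i\zeta_i^4\le64A^2\tau^2 .
\]
Centering the $\zeta_i$ does not increase the second moment, and multiplies the fourth by at most $16$. So (F2) yields
\begin{equation}\label{eq:W}
\E W_M^2\le\frac{C\tau^2}M,\qquad\E W_M^4\le C\Big(\frac{\tau^4h_M^4}{M^2}+\frac{A^2\tau^2}{M^3}\Big).
\end{equation}

Consider a label $M\le\bar\tau^{-2}$. Then $M\le K$, and $A^2/h_M^3=\sqrt A(\bar\tau+1/M)^{3/2}\le(2/\sqrt M)^{3/2}$. By \eqref{eq:G} and \eqref{eq:W},
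\[
\E\Big(W_M-\frac12G_M\Big)_+\le\frac{\E W_M^4}{(G_M/2)^3}\le C\Big(M\tau^4h_M+\frac{A^2\tau^2}{h_M^3}\Big)\le C\tau^2\big(M\bar\tau^2+M^{-3/4}\big).
\]
These terms sum to at most $C\tau^2$. For a label $M>\bar\tau^{-2}$, the same expectation is at most $\E W_M\le C\tau/\sqrt M$. These terms sum to at most $C\tau\bar\tau$. Substituting in~\eqref{eq:blocks} proves the lemma.
\end{proof}

We return to part (ii). Let $\bx_j$ be the projection of $-\bw_j/(\eta\varsigma)$ onto the orthogonal complement of $\one$. By~\eqref{eq:harddyn}, $\bx_{j+1}=(1-\rho)\bx_j+\bb_j$. Put $\tau_j^2=\norm{\bx_j}^2/n$ and $U=\limsup_J\frac1J\sum_{j<J}\E\tau_j^2$. Then
\begin{equation}\label{eq:U}
\text{error floor}\ \ge\ \frac{\eta\sigma^2}{2s}\,\rho n\,U .
\end{equation}
Take $K=\lfloor3\bar k/2\rfloor$. By Markov's inequality, $\Pr(k_j>K)\le\E k_j/(K+1)$, so
\begin{equation}\label{eq:third}
\liminf_{J\to\infty}\frac1J\sum_{j<J}\Pr(k_j\le K)\ge\frac13 .
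\end{equation}
Convexity and $|\phi'(u)|\le|u|$ give $\Phi((1-\rho)\bx_j)\ge\Phi(\bx_j)-\rho n\tau_j^2$. Apply Lemma~\ref{lem:converse} to $(1-\rho)\bx_j$, conditionally on the past, and use $C\tau A\le A^2/168+42C^2\tau^2$. We obtain
\[
\E\Phi(\bx_{j+1})-\E\Phi(\bx_j)\ge\frac{\Pr(k_j\le K)}{28K}-\frac1{168K}-(C+\rho n)\,\E\tau_j^2 .
\]
Since $\Phi(\bx_j)$ is bounded, the average of the left side over $j<J$ tends to zero. Hence $U\ge1/(168K(C+\rho n))$, and~\eqref{eq:U} gives
\begin{equation}\label{eq:lower}
\text{error floor}\ \ge\ \frac1C\cdot\frac{\eta\sigma^2}{Ks}\min\{1,\eta Ln\}.
\end{equation}
This proves (ii) for $\bar k\ge65/64$, where $\bar k/(\bar k-1)\le65$.

It remains to treat $\bar k\le1+\delta$ with $0<\delta\le1/64$. Now let $A=1/(32\delta)\ge2$, and redefine $\phi$ by $\phi(0)=0$ and $\phi'(u)=\max\{-A,\min\{u,A\}\}$. Put $\tilde\bx=(1-\rho)\bx_j$. As before, $\Phi(\tilde\bx)\ge\Phi(\bx_j)-\rho n\tau_j^2$. Since $\Phi$ is $A$-Lipschitz in the $\ell_1$ norm,
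\[
\Phi(\bx_{j+1})\ge\Phi(\tilde\bx+\bb^{(1)})-2A\,1_{\{k_j>1\}} .
\]
Expand $\Phi(\tilde\bx+\bb^{(1)})$ around $\tilde\bx$. The linear term has mean zero given the past, and the remainder in every coordinate is nonnegative. The remainder in the coordinate $\pi(1)$ of the fastest worker equals $\frac12(1-1/n)^2\ge\frac18$ whenever $|\tilde x_{\pi(1)}|\le A/2$. Given the past, this event has probability at least $1-4\tau_j^2/A^2$. Thus
\[
\E\Phi(\bx_{j+1})-\E\Phi(\bx_j)\ge\frac18-2A\Pr(k_j>1)-\Big(\frac1{2A^2}+\rho n\Big)\E\tau_j^2 .
\]
The long-run average of $\Pr(k_j>1)$ is at most $\delta$, and $2A\delta=1/16$. Hence $U\ge1/(16(512\delta^2+\rho n))$. By~\eqref{eq:U}, the floor is at least $\frac{\eta\sigma^2}{Cs}\min\{1,\eta Ln/\delta^2\}$. Take $\delta=\bar k-1$, or let $\delta\to0$ if $\bar k=1$.\qed

\begin{remark}[A time budget instead of a download budget]
The bound~\eqref{eq:lower} uses only~\eqref{eq:third} and $1\le K\le3n/4$. Let $u>0$ be a median of $X_{(K+1)}$. Then $\Pr(k_j>K)\le\frac12+\E T_j/u$. So~\eqref{eq:lower} also holds for every policy whose long-run mean time per iteration is at most $u/6$.
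\end{remark}

\subsection{Proof of Theorem~\ref{thm:time}}
\emph{Part (i).} We use \eqref{eq:r} and \eqref{eq:xi}, which do not need (C4). Every convex combination of the $\nabla f_i$ is $L$-Lipschitz and vanishes at $0$. The weights $\ba_j$ differ from $\ba^{(1)}$ with probability $\theta/2$, and $\E\ba^{(1)}=\one/n$. So, by (C1),
\[
\E[\ip{\nabla\hat f(\br_j)}{\br_j}\mid\cF_j]\ge\ip{\nabla f(\br_j)}{\br_j}-\theta L\norm{\br_j}^2\ge(c-\theta L)\norm{\br_j}^2 .
\]
Put $c'=c-\theta L-\eta L^2/2$, which tends to $c$. Then
\[
\E\|\br_j-\eta\nabla\hat f(\br_j)\|^2\le(1-2\eta c')\,\E\norm{\br_j}^2\le(1-\eta c')^2\,\E\norm{\br_j}^2 .
\]
Also $\|\nabla\hat f(\bw_j)-\nabla\hat f(\br_j)\|\le L\norm{\bxi_j}$. For small $\eta$, Minkowski's inequality in~\eqref{eq:r} gives
\[
(\E\norm{\br_{j+1}}^2)^{1/2}\le(1-\eta c')(\E\norm{\br_j}^2)^{1/2}+\eta L\sqrt\Xi .
\]
Iterating, and using $\bw_J=\br_J-\bxi_J$, we get
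\[
(\E\norm{\bw_J}^2)^{1/2}\le(1-\eta c')^J\norm{\bw_0}+(1+L/c')\sqrt\Xi .
\]
Here $\Xi=O(\eta^2\ln^2(1/\eta))=o(\eta^p)$. Take
\[
J=\Big\lceil\frac{p\ln(1/\eta)+\ln\ln(1/\eta)}{2\eta c'}\Big\rceil=(1+o(1))\,p\Lambda .
\]
The error is then at most $\frac L2\E\norm{\bw_J}^2=o(\eta^p)$. By Lemma~\ref{lem:balance}, an iteration takes time $(1+o(1))\mu_1$ and uses $1+o(1)$ downloads in expectation.

\emph{Part (ii).} Use~\eqref{eq:hard} with $\nu=c$ and $\bw_0=\one/\sqrt n$. Every $\bb_j$ is orthogonal to $\one$. So~\eqref{eq:harddyn} gives $\norm{\bw_J}\ge(1-\eta c)^J$ under any policy. Error $\eta^p$ therefore requires $J\ge(1-o(1))p\Lambda$. Each iteration lasts at least $X_{(1)}$ and uses at least one download.

\emph{Part (iii).} Suppose that a committed policy reaches error $\eta^p$ in $J$ iterations. Let $J'=\lfloor(p-1)\Lambda\rfloor$, which is below $J$ for small $\eta$ by part (ii). Then $(1-\eta c)^{2J'}\ge(1-o(1))\eta^{p-1}$. Unroll~\eqref{eq:committed}, and note that $1/k-1/n\ge1/n^2$ for $k<n$. This gives
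\[
\frac{2\eta^p}c\ge\E\norm{\bw_J}^2\ge(1-o(1))\,\frac{\eta^{p+1}\varsigma^2}{n^2}\sum_{j=J-J'}^{J-1}\Pr(k_j<n).
\]
The sum is therefore $O(1/\eta)=o(\Lambda)$. In expectation, at least $J'-o(\Lambda)$ iterations wait for all $n$ workers. A committed policy has $\E T_j=\E\mu_{k_j}$, so its time is at least
\[
J\mu_1+(J'-o(\Lambda))(\mu_n-\mu_1)\ge(1-o(1))\big(\mu_1+(p-1)\mu_n\big)\Lambda .
\]
Replacing $\mu_k$ by $k$ gives the bound on the download cost.\qed

\section{Conclusion}
We studied how many workers a master should wait for in distributed SGD with a fixed step size. Policies that choose this number in advance have a worst-case floor of order $\eta$ unless they wait for most of the workers. A master that looks at who has answered, and occasionally waits for one more worker, obtains a floor of order $\eta^2$ at almost no extra cost. The converse shows that this floor is optimal up to constants, and that for budgets $2\le\bar k\le n/2$ no policy gains more than a constant factor in the worst case once $\eta Ln\ge1$.

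Several questions remain. Our results are theoretical, and sharp constants and experiments would show at which step sizes the gain begins in practice. The lower bound uses dimension $d=n$, so policies that inspect the gradients may do better when $d\ll n$. It would also be useful to treat workers with different delay distributions.

\appendix
\noindent The theorems refer to the following conditions.
\begin{enumerate}
\item[(C1)] $F$ is $c$-strongly convex.
\item[(C2)] Each $\nabla F_i$ is $L$-Lipschitz.
\item[(C3)] $\frac1n\sum_i\norm{\nabla F_i(\bw^\star)}^2\le\sigma^2/s$.
\item[(C4)] Each $F_i$ is convex.
\end{enumerate}
Condition (C3) is the variance condition of Proposition~\ref{prop:old} at the single point $\bw^\star$. The proofs use two standard facts.

\smallskip
\noindent(F1) \cite[Theorem~2.1.5]{Nes} If $g$ is convex and $\nabla g$ is $L$-Lipschitz, then for all $\bw,\bw'$,
\[
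\frac1{2L}\norm{\nabla g(\bw')-\nabla g(\bw)}^2\le g(\bw')-g(\bw)-\ip{\nabla g(\bw)}{\bw'-\bw}\le\frac L2\norm{\bw'-\bw}^2 .
\]

\noindent(F2) Let $z_1,\dots,z_n$ be real numbers with sum zero, and put $m_r=\frac1n\sum_iz_i^r$. For a uniform permutation $\pi$, let $\Sigma_l=\sum_{i\le l}z_{\pi(i)}$. Then
\[
\E\Sigma_l^2=l\,m_2\,\frac{n-l}{n-1},\qquad\E\Sigma_l^4\le3l(l-1)m_2^2+l\,m_4 .
\]
The second bound follows from Hoeffding's comparison with sampling with replacement~\cite[Theorem~4]{Hoe}. The means $\Sigma_l/l$ form a reverse martingale~\cite{Ser}. So Doob's inequality gives, for $r>1$,
\[
\E\max_{l\ge l_0}\Big|\frac{\Sigma_l}l\Big|^r\le\Big(\frac r{r-1}\Big)^r\,\E\Big|\frac{\Sigma_{l_0}}{l_0}\Big|^r .
\]

\end{document}
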